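\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\sk}{\mathsf{k}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\Test}{\mathit{test}}
\newcommand{\Step}{\mathit{step}}
\newcommand{\Roof}{\mathit{cap}}
\newcommand{\Lift}{\mathit{lift}}
\newcommand{\Foot}{\mathit{foot}}
\newcommand{\Mark}{\mathit{mark}}
\newcommand{\Head}{\mathit{head}}

\title{Latency insertion in marked graphs with places of size one:\\ a two-thirds threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Millo and de Simone schedule a live and strongly connected Marked Graph (MG) at its maximal rate by inserting latencies and using places of size one or two. This paper determines the worst-case loss when every place must have size one in the steady part of the execution. Latency insertion always reaches the throughput rounded down to the set $(0,\frac12]\cup\{1,\frac23,\frac35,\frac47,\dots\}$. For every rational throughput in $(0,1]$ outside this set, we construct an MG on which no insertion and no execution does better. We then prove that it is NP-hard to tell such MGs from those that lose nothing, even with bounded degree and at most one initial token per place. The best rate can thus be approximated within a factor $2/3$ in polynomial time, and within no better constant unless $\mathrm P=\mathrm{NP}$. For the insertion of two-slot relay stations, as in latency insensitive design, the exact threshold is $3/4$.

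\medskip
\noindent\textbf{Key-words:} Marked graph, Scheduling, Balanced binary word, Relay station, Hardness of approximation
\end{abstract}

\tableofcontents

\section{Introduction}
A System-on-Chip whose components tolerate communication latency leaves its designer one convenient freedom. An empty register can be inserted on any wire without changing the computed values. Such registers are used to pipeline the long wires, and also to lengthen the fast paths of the design so that data do not pile up at their ends.

On a Marked Graph (MG) \cite{CHEP}, the second use is called $\mathbb N$-equalization. Millo and de Simone \cite{MdS} combine it with schedules that are balanced binary words. They obtain an execution at maximal rate in which the places have size one or two. A place of size one is a plain register, whereas a place of size two needs a second register and the logic that selects between them. One may therefore ask whether a better insertion of latencies, or a better execution, would bring every size down to one, and if not, how much of the rate has to be given up.

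This paper answers the question for live and strongly connected MGs. Any number of latencies may be inserted, any execution may be used, and sizes are measured after a finite initialization. Call a rational rate \emph{free} if it is at most $1/2$ or belongs to the sequence $1,\frac23,\frac35,\frac47,\dots$ Every free rate not exceeding the throughput can be reached with places of size one. We prove two matching lower bounds. Let $r\le1$ be a positive rational that is not free, and let $s$ be the largest free rate below it.
\begin{itemize}
\item There is an MG of throughput $r$ whose best rate with places of size one is $s$ (Theorem~\ref{thm_fan}).
\item Among the MGs of throughput $r$, it is NP-hard to distinguish those whose best rate is $r$ from those whose best rate is $s$ (Theorem~\ref{thm_hard}). This is the main contribution.
\end{itemize}
For instance, an MG may be known to admit the rate $0.99$ with plain registers, and it is still NP-hard to find an insertion that gives any rate above $2/3$. The rate $2/3$ itself is found by a shortest path computation.

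The proofs also apply when every place is a two-slot buffer with back-pressure, the usual model of Latency Insensitive Design (LID) \cite{CMS}. The free rates are then those up to $2/3$ and the sequence $1,\frac34,\frac57,\frac7{10},\dots$ Inserting relay stations always secures $3/4$ of the throughput, and approximating the best insertion within a larger constant is NP-hard.

\paragraph{Related works}
The static scheduling of LID is developed in \cite{CM,BSM}. These works observe that integer latencies do not always equalize the cycles exactly, and they add extra storage for the remainder. In \cite{MdS}, at rate $\sk/\pp$, equalization is used to leave fewer than $\sk$ delays per period in a place, and a place has size one when it has at most $\pp-\sk$ delays. Our positive result for plain registers is essentially the conjunction of these two statements. We prove it again so as to cover relay stations.

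The closest negative result is due to Collins and Carloni \cite{CC07,CC08}. They exhibit a system whose throughput is not restored by any insertion of relay stations, and they establish NP-completeness for restoring throughput at minimum cost. Minimum-cost slack matching of asynchronous circuits \cite{Prakash} and rate-optimal buffer sizing \cite{MBGS} are NP-complete as well. We know of no earlier determination of the worst-case loss of rate under latency insertion, or of the approximability of the best rate.

Several of our tools are classical. Periodic schedules are obtained from potentials in \cite{Reiter}. The interval of token counts that a pipeline can hold at a given rate is the basis of slack matching \cite{Prakash}. The reduction starts from Label Cover \cite{ALMSS,Raz} and decodes it through short lists of labels, as is usual for promise problems (see for example \cite{AGH}).

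\paragraph{Outline}
Section~\ref{sec_overview} explains the obstruction on a small MG. Section~\ref{sec_mg} defines the model and extracts a potential from any execution. Section~\ref{sec_words} goes back from potentials to balanced words and proves the positive result. Section~\ref{sec_lower} contains the two lower bounds, and Section~\ref{sec_discussion} discusses their scope.

\section{Construction overview}
\label{sec_overview}
This section is informal and considers plain registers only.

\paragraph{An MG that needs a place of size two}
The outer cycle of Figure~\ref{fig_example} has three tokens on four places, so the throughput is $3/4$. Inserting a latency anywhere creates a cycle of throughput $3/5$ or $2/3$. Suppose that none is inserted. The places $e_1$ and $e_5$ hold two tokens together, so with size one $e_1$ is always full. The other three places of the outer cycle share two tokens, and the rate is again at most $2/3$.

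\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth,
 tr/.style={draw,rectangle,minimum size=6mm},
 pl/.style={draw,circle,minimum size=6mm,inner sep=0pt}]
\node[tr] (v0) at (0,0) {$v_0$};
\node[tr] (v1) at (4,0) {$v_1$};
\node[tr] (v2) at (4,-2.4) {$v_2$};
\node[tr] (w) at (0,-2.4) {};
\node[pl,label=below:$e_1$] (e1) at (2,0) {$\bullet$};
\node[pl,label=right:$e_2$] (e2) at (4,-1.2) {$\bullet$};
\node[pl,label=above:$e_3$] (e3) at (2,-2.4) {$\bullet$};
\node[pl,label=left:$e_4$] (e4) at (0,-1.2) {};
\node[pl,label=above:$e_5$] (e5) at (2,1) {$\bullet$};
\draw[->] (v0)--(e1); \draw[->] (e1)--(v1);
\draw[->] (v1)--(e2); \draw[->] (e2)--(v2);
\draw[->] (v2)--(e3); \draw[->] (e3)--(w);
\draw[->] (w)--(e4); \draw[->] (e4)--(v0);
\draw[->] (v1)--(e5); \draw[->] (e5)--(v0);
\end{tikzpicture}
\caption{An MG of throughput $3/4$ whose best rate with places of size one is $2/3$.}
\label{fig_example}
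\end{figure}

\paragraph{The gap}
At rate $\rho$, a place of size one holds on average between $\rho$ tokens and one token. Two or more places in sequence hold at least $2\rho$ tokens. No choice of latency thus allows a wire to hold an average strictly between $1$ and $2\rho$. Our constructions contain sequences of wires along which the average can grow only by small amounts. When these amounts are less than the width of the gap, a sequence that starts below the gap stays below it. The free rates above $1/2$ are the points at which one of the available amounts becomes just large enough to cross.

\paragraph{From the example to the reduction}
The side of the gap on which a wire lies is a Boolean value. A gadget called a \emph{ruler} amplifies this value into a difference of many tokens between two transitions. After amplification, coarse inequalities are enough to compare two values. They also express that a group of variables contains a true one, and that another group does not contain too many. These three kinds of constraint form an NP-hard problem.

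\section{Marked graph}
\label{sec_mg}
This section fixes the model, which is the synchronous one of \cite{MdS}, and defines the quantity $R_c(G)$ that the paper studies.

\subsection{Executions and rate}
An MG $G$ has a set $T$ of transitions, a nonempty set $P$ of places and an initial marking $M_0:P\to\mathbb N$. Each place $e$ goes from one transition $u$ to one transition $v$. We write $e:u\to v$. All MGs in this paper are strongly connected. They are also live, meaning that every cycle carries a token.

\begin{defn}[Throughput]
The throughput of a cycle is its number of tokens divided by its number of places. The throughput $\theta(G)$ is the minimum of $1$ and of the throughputs of the cycles of $G$.
\end{defn}

\begin{defn}[Execution]
An execution gives each transition $t$ a counter $N_t:\mathbb N\to\mathbb N$ with $N_t(0)=0$ and $N_t(i+1)-N_t(i)\in\{0,1\}$, such that for every place $e:u\to v$ and every $i\ge0$,
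\begin{equation}
\label{eq_fire}
N_v(i+1)\le M_0(e)+N_u(i).
\end{equation}
The schedule of $t$ is the binary word formed by the increments of $N_t$. The rate of the execution is $\limsup_i N_t(i)/i$.
\end{defn}

The marking at instant $i$ is $M_i(e)=M_0(e)+N_u(i)-N_v(i)$, and \eqref{eq_fire} says that $v$ fires only when $e$ is marked. By \eqref{eq_fire} and strong connectivity, any two counters differ by a bounded amount. The rate therefore does not depend on $t$.

\subsection{Size of places and latency insertion}

\begin{defn}[Stage of capacity $c$]
Let $c\ge1$ be an integer. In a given execution, a place $e:u\to v$ is a $c$-stage if, for all sufficiently large $i$,
\begin{equation}
\label{eq_stage}
M_0(e)+N_u(i+c-1)-N_v(i)\le c.
\end{equation}
\end{defn}

For $c=1$, this says that $M_i(e)\le1$, so the place has size one. For $c=2$, it says that $e$ holds at most two tokens and that $u$ fires only when $e$ holds at most one. This is the constraint imposed by a reverse place with $2-M_0(e)$ tokens, which is the MG model of a relay station with back-pressure. In general, $e$ has $c$ slots and a freed slot can be refilled $c-1$ steps later. The value of $c$ is fixed from now on.

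\begin{defn}[Extension and best rate]
An extension of $G$ replaces each place $e$ by a path of one or more places, joined by new transitions and carrying $M_0(e)$ tokens in total. The best rate $R_c(G)$ is the supremum of the rates over all extensions of $G$ and all their executions in which every place is a $c$-stage.
\end{defn}

Every $\mathbb N$-equalization is an extension. The executions need not be periodic, balanced or As Soon As Possible (ASAP). An upper bound on $R_1(G)$ thus applies to every choice of equalization and of guided initialization.

\subsection{Channels and loads}
A \emph{channel} $\gamma:u\to v$ is a path of places whose inner transitions have no other incident place. Its latency $L(\gamma)$ is its number of places, and $M_0(\gamma)$ is its number of initial tokens. We describe an MG by a partition of its places into channels. The ends of the channels are the \emph{junctions}. One may always take each place as a channel.

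\begin{defn}[Potential and load]
A potential $x$ assigns a real number to every junction. The load of a channel $\gamma:u\to v$ is $m(\gamma)=M_0(\gamma)+x_u-x_v$. Let $0<\rho\le1$ and
\[
b(\rho)=c-(c-1)\rho\ \ge1.
\]
The load is $\rho$-feasible if $m(\gamma)\ge L(\gamma)\rho$. It is $\rho$-admissible if
\[
\ell\rho\le m(\gamma)\le \ell\, b(\rho)\quad\text{for some integer }\ell\ge L(\gamma).
\]
A potential is $\rho$-feasible, or $\rho$-admissible, if all its loads are.
\end{defn}

\begin{lem}[Feasible potentials]
\label{lem_feasible}
If a $\rho$-feasible potential exists, then $\rho\le\theta(G)$. If $\rho=\sk/\pp\le\theta(G)$, a $\rho$-feasible potential with values in $\frac1\pp\mathbb Z$ can be computed in polynomial time.
\end{lem}
\begin{proof}
The loads on a cycle add up to its number of tokens, which gives the first claim. For the second, give each channel the weight $\pp M_0(\gamma)-\sk L(\gamma)$. No cycle has negative weight. Let $\pp x_v$ be the distance from a fixed junction to $v$. For $\gamma:u\to v$, the inequality $\pp x_v\le \pp x_u+\pp M_0(\gamma)-\sk L(\gamma)$ is the feasibility of its load.
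\end{proof}

\begin{lem}[From execution to potential]
\label{lem_average}
Consider an execution of rate $\rho>0$ of an extension of $G$. There is a $\rho$-feasible potential of $G$ in which a channel has a $\rho$-admissible load whenever all its places in the extension are $c$-stages. In particular $R_c(G)\le\theta(G)$.
\end{lem}
\begin{proof}
Fix a transition $t_0$. The differences $N_t-N_{t_0}$ are bounded. We can thus choose a sequence of integers $n\to\infty$ along which $N_{t_0}(n)/n\to\rho$ and, for every transition $t$ of the extension,
\[
\frac1n\sum_{i<n}\bigl(N_t(i)-N_{t_0}(i)\bigr)
\]
has a limit $x_t$. Along this sequence, the average of $M_i(e)$ tends to $m(e)=M_0(e)+x_u-x_v$ for each place $e:u\to v$. For fixed $h$, the average of $N_t(i+h)-N_t(i)$ tends to $h\rho$.

Inequality \eqref{eq_fire} reads $N_v(i+1)-N_v(i)\le M_i(e)$, so $m(e)\ge\rho$. Inequality \eqref{eq_stage} reads $M_i(e)+N_u(i+c-1)-N_u(i)\le c$, so $m(e)\le b(\rho)$ for a $c$-stage. A channel $\gamma$ of $G$ has $\ell\ge L(\gamma)$ places in the extension, and $m(\gamma)$ is the sum of their loads.
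\end{proof}

\section{Balanced binary words}
\label{sec_words}
A binary word is balanced if the numbers of ones in any two factors of equal length differ by at most one. This section shows that balanced schedules realize every admissible potential, and identifies rates at which such a potential always exists.

\subsection{From potential to schedule}

\begin{lem}[Balanced realization]
\label{lem_realize}
Let $\rho$ be rational and let $x$ be a $\rho$-admissible potential of $G$. Some extension of $G$ has an execution of rate $\rho$ in which every place is a $c$-stage and every schedule is ultimately periodic and balanced. If $M_0(e)\le c$ for all $e$, then \eqref{eq_stage} holds from instant $0$.
\end{lem}
\begin{proof}
Append empty places to each channel $\gamma$ until it has the number $\ell$ of places given by admissibility. Extend $x$ to the inner transitions so that each of these places has load $m(\gamma)/\ell\in[\rho,b(\rho)]$. Subtract a constant from $x$ to make it nonpositive, and set
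\[
N_t(i)=\max\bigl(0,\lfloor\rho i+x_t\rfloor\bigr).
\]
These counters start at $0$ and have increments in $\{0,1\}$. For a place $e:u\to v$, the two bounds on its load give
\begin{align*}
\rho(i+1)+x_v&\le M_0(e)+(\rho i+x_u),\\
\rho(i+c-1)+x_u&\le (c-M_0(e))+(\rho i+x_v).
\end{align*}
An inequality $a\le h+a'$ with $h$ an integer is preserved by taking the floors of $a$ and $a'$. If $h\ge0$, it is also preserved by taking their positive parts. This proves \eqref{eq_fire}. It proves \eqref{eq_stage} for large $i$, and for all $i$ when $M_0(e)\le c$. Once $\rho i+x_t\ge0$, the schedule of $t$ is periodic, and each factor of length $n$ contains $\lfloor\rho n\rfloor$ or $\lceil\rho n\rceil$ ones.
\end{proof}

\subsection{Free rates}

\begin{defn}[Free rate]
A fraction $\sk/\pp\in(0,1]$ in lowest terms is free if $(c+1)\sk-c\,\pp\le1$.
\end{defn}

The free rates are the positive rationals up to $c/(c+1)$, together with
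\[
s_j=\frac{\sk_j}{\pp_j},\qquad \sk_j=cj+1,\qquad \pp_j=(c+1)j+1\qquad(j\ge0).
\]
The sequence $s_j$ decreases from $s_0=1$ and $s_1=\frac{c+1}{c+2}$ to the limit $\frac{c}{c+1}$. It satisfies
\begin{equation}
\label{eq_farey}
s_j-s_{j+1}=\frac1{\pp_j\pp_{j+1}}.
\end{equation}
A rational of $(0,1]$ that is not free lies in exactly one interval $(s_{j+1},s_j)$.

\begin{thm}[Guaranteed rate]
\label{thm_upper}
Let $G$ be a live and strongly connected MG, and let $s$ be the largest free rate not exceeding $\theta(G)$. Then
\[
R_c(G)\ \ge\ s\ \ge\ \frac{c+1}{c+2}\,\theta(G).
\]
Latencies and a potential that define a balanced execution of rate $s$ with $c$-stages can be computed in polynomial time.
\end{thm}
\begin{proof}
Write $s=\sk/\pp$ in lowest terms, take each place as a channel, and use the potential of Lemma~\ref{lem_feasible}. Each load $m$ is a multiple of $1/\pp$ and is at least $s$. Let $\ell=\lfloor m/s\rfloor\ge1$. As $s$ is free, $\sk-1\le c(\pp-\sk)$, and so
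\[
\ell s\le m\le\frac{\ell\sk+\sk-1}{\pp}\le\ell\,\frac{\sk+c(\pp-\sk)}{\pp}=\ell\,b(s).
\]
The potential is admissible and Lemma~\ref{lem_realize} applies.

If $s\ne\theta(G)$, then $s=s_{j+1}<\theta(G)<s_j$ for some $j$. By \eqref{eq_farey},
\[
\frac{s}{\theta(G)}>\frac{s_{j+1}}{s_j}=1-\frac1{\sk_j\pp_{j+1}}\ge1-\frac1{c+2}.\qedhere
\]
\end{proof}

\section{Lower bounds for latency insertion}
\label{sec_lower}
This section proves that Theorem~\ref{thm_upper} is optimal at every throughput, first for existence and then for polynomial time computation.

\begin{thm}[Worst MG at each throughput]
\label{thm_fan}
Let $c\ge1$, $j\ge0$, and let $r$ be a rational with $s_{j+1}<r<s_j$. There is a live and strongly connected MG $G$, with at most one token per place, such that $\theta(G)=r$ and $R_c(G)=s_{j+1}$.
\end{thm}

\begin{thm}[Hardness at each throughput]
\label{thm_hard}
Fix $c\ge1$, $j\ge0$ and a rational $r$ with $s_{j+1}<r<s_j$. Given a live and strongly connected MG $G$ of throughput $r$, it is NP-hard to distinguish
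\[
R_c(G)=r\qquad\text{from}\qquad R_c(G)=s_{j+1}.
\]
This holds even if every place has at most one initial token, every transition has at most $20$ incident arcs, and in the first case the rate $r$ is reached by an ultimately balanced execution that satisfies \eqref{eq_stage} from instant $0$.
\end{thm}

Two rates appear in the proofs. The first is $r=\sk/\pp$, in lowest terms, at which we construct potentials. The second is an arbitrary real $\rho$ with $s_{j+1}<\rho\le1$, at which we analyse them. We put
\[
\alpha=b(\rho)-1=(c-1)(1-\rho),\qquad \beta=2\rho-1,\qquad \sigma=\sk_j-\pp_j\rho.
\]

\begin{lem}[Width of the gap]
\label{lem_gap}
We have $\alpha+\sigma<\beta$. Moreover $\rho>1/2$, $0\le\alpha<1$ and $\beta>1/\pp$.
\end{lem}
\begin{proof}
First, $\beta-\alpha-\sigma=\pp_{j+1}\rho-\sk_{j+1}>0$. The bounds on $\rho$ and $\alpha$ follow from $c/(c+1)<\rho\le1$. By \eqref{eq_farey}, $1/(\pp\,\pp_j)\le s_j-r<1/(\pp_j\pp_{j+1})$, so $\pp>\pp_{j+1}$. Since $s_{j+1}>1/2$, we get $\beta>2s_{j+1}-1\ge1/\pp_{j+1}>1/\pp$.
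\end{proof}

\subsection{Four kinds of channel}
For two junctions and a potential $x$, write $d(u,v)=x_v-x_u$. Table~\ref{tab_channels} defines four channels that constrain $d=d(u,v)$. The parameter $h$ is a positive integer. The tokens of a channel are put on its first places, one per place.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|l|l}
Channel & Direction & Places & Tokens & Necessary at rate $\rho$ & Sufficient at rate $r$\\\hline
$\Test(u,v)$ & $v\to u$ & $1$ & $1$ & $d\le\alpha$ or $d\ge\beta$ & $d=0$ or $d\ge\pp$\\
$\Step(u,v)$ & $u\to v$ & $\pp_j$ & $\sk_j$ & $d\le\sigma$ & $0\le d\le1/\pp$ or $d\le-\pp$\\
$\Roof_h(u,v)$ & $u\to v$ & $\pp h$ & $\pp h$ & $d\le \pp h/2$ & $d\le h$\\
$\Lift_h(u,v)$ & $v\to u$ & $2h+2$ & $1$ & $d>h$ & $d\ge\max(\pp,2h+2)$
\end{tabular}
\caption{The four channels, with conditions for their loads to be admissible.}
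\label{tab_channels}
\end{table}

\begin{lem}[Behaviour of the channels]
\label{lem_channels}
In each line of Table~\ref{tab_channels}, a $\rho$-admissible load implies the necessary condition, and the sufficient condition implies an $r$-admissible load.
\end{lem}
\begin{proof}
The four loads are $1+d$, $\sk_j-d$, $\pp h-d$ and $1+d$.

Consider the rate $\rho$. For a test, $\ell=1$ gives $d\le\alpha$ and $\ell\ge2$ gives $d\ge\beta$. For the other three channels, feasibility gives $d\le\sigma$, $d\le\pp h(1-\rho)$ and $d\ge(2h+2)\rho-1$ respectively. We conclude with $\rho>1/2$.

At the rate $r$, a load $m\ge Lr$ on a channel of latency $L$ is admissible in each of the following two cases.
\begin{itemize}
\item[(A)] $m\le L$. Take $\ell=L$ and use $b(r)\ge1$.
\item[(B)] $m\ge\sk$. Take $\ell=\lfloor m/r\rfloor\ge\max(L,\pp)$. Then $\ell(1-r)\ge\pp-\sk\ge1$, so $m<(\ell+1)r\le\ell$.
\end{itemize}
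A test with $d=0$ is in case (A). The number $\sk_j-\pp_jr$ is a positive multiple of $1/\pp$, so a step with $0\le d\le1/\pp$ has its load in $[\pp_jr,\pp_j]$ and is in case (A) too. In the remaining situations, the load is at least $1+\pp$ for a test, $\sk_j+\pp$ for a step, $(\pp-1)h\ge\sk h$ for a cap, and $\max(\pp,2h+2)$ for a lift. Each of these is at least $\max(Lr,\sk)$, so case (B) applies.
\end{proof}

Under a $\rho$-admissible potential, a pair $(u,v)$ joined by $\Test(u,v)$ is called \emph{low} if $d(u,v)\le\alpha$, and \emph{high} otherwise. A high pair has $d(u,v)\ge\beta$. Lemma~\ref{lem_gap} then gives the rule on which both theorems rest:
\begin{equation}
\label{eq_rule}
\text{a tested pair with } d(u,v)\le\alpha+\sigma \text{ is low.}
\end{equation}

\subsection{The fan}

\begin{proof}[Proof of Theorem~\ref{thm_fan}]
The fan $F_n$ has junctions $v_0,\dots,v_n$. Its channels are $\Step(v_{i-1},v_i)$ for $1\le i\le n$, $\Test(v_0,v_i)$ for $1\le i<n$, and a closing channel $v_n\to v_0$ with two places and one token. An elementary cycle through a test has throughput $(i\sk_j+1)/(i\pp_j+1)\ge s_j$. The only other elementary cycle gives
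\[
\theta(F_n)=\frac{n\sk_j+1}{n\pp_j+2},
\]
which tends to $s_j$ from below. Choose $n$ with $\theta(F_n)\ge r$. Obtain $G$ by adding a channel $v_0\to v_0$ with $\pp$ places and $\sk$ tokens, so that $\theta(G)=r$.

Suppose that $R_c(G)>s_{j+1}$. Lemma~\ref{lem_average} gives a $\rho$-admissible potential for some $\rho>s_{j+1}$. We have $d(v_0,v_0)=0\le\alpha$, and each step adds at most $\sigma$. By \eqref{eq_rule} and induction, $d(v_0,v_i)\le\alpha$ for all $i<n$. Hence $d(v_0,v_n)\le\alpha+\sigma<\beta$. But the closing channel requires $1+d(v_0,v_n)\ge2\rho$, that is, $d(v_0,v_n)\ge\beta$. So $R_c(G)\le s_{j+1}$, and Theorem~\ref{thm_upper} gives equality.
\end{proof}

\begin{exmp}
Let $j=0$. The fan $F_2$ is the MG of Figure~\ref{fig_example}. The fan $F_n$ has $2n+1$ places and throughput $(n+1)/(n+2)$. For every $n\ge3$, its best rate is $2/3$ with plain registers and $3/4$ with relay stations.
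\end{exmp}

\subsection{Reduction details}
The reduction behind Theorem~\ref{thm_hard} has three steps. Step~1 produces a system of Boolean constraints, Step~2 builds a ruler for each variable, and Step~3 connects the rulers.

\subsubsection{Step 1: build a selection system}

\begin{defn}[Selection system]
A selection system of order $\tau\ge2$ has Boolean variables, implications $z\Rightarrow z'$ between distinct variables, and pairwise disjoint nonempty groups of variables. Each group is declared a cover or a limit, and each limit has exactly $\tau$ variables. Each variable occurs in at most three implications.

Consider an assignment that satisfies the implications and has a true variable in every cover. It is a strict solution if every limit has at most one true variable. It is a loose solution if every limit has at least one false variable.
\end{defn}

We use the hardness of Label Cover \cite{ALMSS,Raz} in the following form. An instance is a bipartite graph $(U,W,E)$ with a map $\pi_{uw}:\Sigma\to\Sigma'$ on each edge. A labelling $f$ gives labels in $\Sigma$ to $U$ and labels in $\Sigma'$ to $W$. It satisfies the edge $uw$ if $\pi_{uw}(f(u))=f(w)$. For each $\delta>0$, there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish the instances where some labelling satisfies every edge from those where no labelling satisfies more than a fraction $\delta$ of the edges.

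\begin{lem}[Hardness of selection]
\label{lem_selection}
For every fixed $\tau\ge2$, it is NP-hard to distinguish the selection systems of order $\tau$ that have a strict solution from those that have no loose solution.
\end{lem}
\begin{proof}
Take $\delta=1/\tau$. Create a variable $[v,a]$ for each vertex $v$ and each label $a$ of its alphabet. The variables of each $u\in U$ form a cover. For each $w\in W$, every set of $\tau$ variables of $w$ forms a limit. For each edge $uw$ and each $a\in\Sigma$, add the implication $[u,a]\Rightarrow[w,\pi_{uw}(a)]$.

If $f$ satisfies every edge, making exactly the variables $[v,f(v)]$ true gives a strict solution. Conversely, take a loose solution. Each $u\in U$ has a true label, and we select one. Each $w\in W$ has at most $\tau-1$ true labels. We select one of them uniformly at random, or any label if there is none. By the implications, each edge is satisfied with probability at least $1/(\tau-1)>\delta$.

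Finally, give each occurrence of a variable, in a group or in an implication, its own copy. When a variable has several copies, join them by a cycle of implications. The copies are equal in every solution, the groups become disjoint, and each copy occurs in at most three implications. The size is polynomial because the alphabets are fixed.
\end{proof}

We use this lemma with $\tau=\pp^3$. Let $Q\ge1$ be the largest size of a cover, and set
\[
K=4\pp\tau Q,\qquad D=QK,\qquad H=K\pp(\pp D+1).
\]

\subsubsection{Step 2: build the rulers}
A ladder carries the property of being low from one tested pair to another.

\begin{defn}[Ladder]
Let $\Lambda=\pp H$. A ladder from a tested pair $(u_0,v_0)$ to a tested pair $(u_\Lambda,v_\Lambda)$ has new junctions $u_a,v_a$ and a channel $\Test(u_a,v_a)$ for $0<a<\Lambda$. For $1\le a\le\Lambda$, it also has the channels
\[
\Step(u_a,u_{a-1}),\qquad \Test(u_a,v_{a-1}),\qquad \Step(v_{a-1},v_a).
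\]
\end{defn}

\begin{lem}[Propagation along a ladder]
\label{lem_ladder}
Under a $\rho$-admissible potential, if the first pair of a ladder is low, so is its last pair.
\end{lem}
\begin{proof}
Let $(u_{a-1},v_{a-1})$ be low. Then $d(u_a,v_{a-1})=d(u_a,u_{a-1})+d(u_{a-1},v_{a-1})\le\sigma+\alpha$, so $(u_a,v_{a-1})$ is low by \eqref{eq_rule}. In turn $d(u_a,v_a)\le\alpha+\sigma$, so $(u_a,v_a)$ is low.
\end{proof}

\begin{defn}[Ruler]
Let $\kappa\in\{\pp,K\}$ and $n=H/\kappa$. The ruler of spacing $\kappa$ consists of
\begin{itemize}
\item junctions $g_0,\dots,g_n$, with $\Test(g_0,g_n)$ and with $\Test(g_{i-1},g_i)$ for $1\le i\le n$;
\item a ladder $A_i$ from $(g_i,g_{i+1})$ to $(g_{i-1},g_i)$ for each $1\le i<n$;
\item a ladder $B$ from $(g_0,g_1)$ to $(g_0,g_n)$.
\end{itemize}
Its foot is $g_0$, its mark is $g_1$ and its head is $g_n$.
\end{defn}

For both spacings, $n$ is an integer and $n\ge\pp(\pp D+1)$. Under a $\rho$-admissible potential, we call the ruler \emph{closed} if $(g_0,g_1)$ is low, and \emph{open} otherwise. The next lemma shows that these two states are far apart. The one after it shows that both are available at the full rate $r$.

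\begin{lem}[States of a ruler]
\label{lem_states}
A closed ruler has $d(g_0,g_1)<1$ and $d(g_0,g_n)<1$. An open ruler has $d(g_0,g_1)>1/\pp$ and $d(g_0,g_n)>\pp D+1$.
\end{lem}
\begin{proof}
If $(g_0,g_1)$ is low, the ladder $B$ makes $(g_0,g_n)$ low, and $\alpha<1$. If any pair $(g_i,g_{i+1})$ is low, the ladders $A_i,\dots,A_1$ make $(g_0,g_1)$ low. In an open ruler, all $n$ consecutive pairs are therefore high. Each has a difference of at least $\beta>1/\pp$, and the sum exceeds $n/\pp\ge\pp D+1$.
\end{proof}

\begin{lem}[Potentials of a ruler]
\label{lem_ruler}
The ruler of spacing $\kappa$ has a potential $y$ with $y(g_i)=i\kappa$ and the following property. For any constant $x_0$, the potential $x_0+\varepsilon y$ is $r$-admissible when $\varepsilon\in\{0,1\}$, and $r$-feasible when $0\le\varepsilon\le1$.
\end{lem}
\begin{proof}
For $0<a<\Lambda$, define
\[
\begin{array}{lll}
\text{in } A_i:& y(u_a)=i\kappa-a\kappa/\Lambda,\quad & y(v_a)=(i+1)\kappa;\\[2pt]
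\text{in } B:& y(u_a)=0, & y(v_a)=\kappa+a(H-\kappa)/\Lambda.
\end{array}
\]
Under $y$, every test has a difference of at least $\kappa\ge\pp$. The channel $\Step(v_{\Lambda-1},v_\Lambda)$ of each $A_i$ has difference $-\kappa\le-\pp$. Every other step has a difference between $0$ and $H/\Lambda=1/\pp$. So $y$ is $r$-admissible by Lemma~\ref{lem_channels}. A constant potential is $r$-admissible by the same lemma. Adding a constant changes no load, and feasibility is preserved by convex combinations.
\end{proof}

\subsubsection{Step 3: connect the rulers}
Each variable $z$ receives a ruler. Its spacing is $K$ if $z$ belongs to a cover, and $\pp$ otherwise. We denote its three named junctions by $\Foot(z)$, $\Mark(z)$ and $\Head(z)$. The MG $G$ is assembled as follows.
\begin{enumerate}
\item Each group, in any order $z_1,\dots,z_q$, forms a \emph{row}. For $i<q$, $\Mark(z_i)$ is identified with $\Foot(z_{i+1})$. The row starts at $\Foot(z_1)$ and ends at $\Mark(z_q)$. A variable outside the groups forms a row by itself.
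\item A row with start $u$ and end $v$ receives $\Lift_Q(u,v)$ if it is a cover, and $\Roof_{\pp}(u,v)$ if it is a limit.
\item Each implication $z\Rightarrow z'$ receives the two channels
\[
\Roof_D(\Foot(z),\Foot(z'))\qquad\text{and}\qquad \Roof_D(\Head(z'),\Head(z)).
\]
\item A new junction $o$, the root, receives a channel $o\to o$ with $\pp$ places and $\sk$ tokens. The root and the starts of the rows are put in a list. Consecutive junctions of the list are joined by a test in each direction.
\end{enumerate}
Since $c$ and $r$ are fixed, the construction takes polynomial time.

\subsection{Correctness of the reduction}
We first check the shape of $G$. We then construct its potentials at rate $r$, and finally decode its potentials at rate $\rho$.

\begin{lem}[Shape of $G$]
\label{lem_shape}
$G$ is strongly connected, has at most one token per place, and has at most $20$ arcs at each transition.
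\end{lem}
\begin{proof}
In a ruler, the steps of $A_1$ give a path from $g_0$ to $g_1$, those of $B$ give a path from $g_1$ to $g_n$, and the tests lead from $g_n$ through every $g_i$ to $g_0$. Every other junction of the ruler is on a path of steps that starts and ends among the $g_i$. Each ruler is thus strongly connected, and items 1 and 4 connect the rulers in both directions. No channel has more tokens than places.

A new junction of a ladder has four arcs. A ladder adds $1,2,2,1$ arcs at its ends $u_0,v_0,u_\Lambda,v_\Lambda$ respectively. Each $g_i$ with $i\ge1$ plays each of these roles at most once, and $g_0$ receives five arcs from ladders. With its two further tests, each $g_i$ has at most eight arcs in its ruler. A junction shared by two rulers receives at most three more arcs, from item 3. Any other junction of a ruler receives at most $1+3+4$ more, from items 2 to 4. The root has at most six arcs.
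\end{proof}

\begin{lem}[Potentials at rate $r$]
\label{lem_complete}
For every selection system, $G$ is live and $\theta(G)=r$. If the system has a strict solution, $G$ has an $r$-admissible potential.
\end{lem}
\begin{proof}
Consider numbers $\varepsilon_z\in[0,1]$ such that
\begin{itemize}
\item $\varepsilon_z\le\varepsilon_{z'}$ for each implication $z\Rightarrow z'$;
\item their sum is at least $1/\tau$ on each cover, and at most $1$ on each limit.
\end{itemize}
Give the potential $0$ to the root and to the start of every row. Proceeding along each row, give the ruler of $z$ the potential $x_{\Foot(z)}+\varepsilon_z y$ of Lemma~\ref{lem_ruler}. We check with Table~\ref{tab_channels} that all channels of items 2 to 4 have $r$-admissible loads.

The difference across a cover is at least $K/\tau=4\pp Q\ge\max(\pp,2Q+2)$, which suffices for its lift. The difference across a limit is at most $\pp$, which suffices for its cap. Every foot has its potential in $[0,D]$. For an implication $z\Rightarrow z'$, we thus have $d(\Foot(z),\Foot(z'))\le D$ and
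\[
d(\Head(z'),\Head(z))=d(\Foot(z'),\Foot(z))+(\varepsilon_z-\varepsilon_{z'})H\le D.
\]
The tests of item 4 have difference $0$. The channel $o\to o$ has load $\sk=\pp r$, which is admissible.

The choice $\varepsilon_z=1/\tau$ for all $z$ always meets the two conditions. By Lemma~\ref{lem_ruler} it gives an $r$-feasible potential, so every cycle has throughput at least $r$ and carries a token. The channel $o\to o$ then gives $\theta(G)=r$. A strict solution meets the two conditions with values in $\{0,1\}$. In that case the loads inside the rulers are admissible as well.
\end{proof}

\begin{lem}[Potentials at rate $\rho$]
\label{lem_sound}
If $G$ has a $\rho$-admissible potential for some $\rho>s_{j+1}$, the selection system has a loose solution.
\end{lem}
\begin{proof}
Make a variable true when its ruler is open. We apply Lemmas~\ref{lem_channels} and~\ref{lem_states} to each kind of constraint.

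If all the rulers of a cover were closed, the difference across its row would be less than $Q$. Its lift requires more than $Q$.

If all the rulers of a limit were open, the difference across its row would exceed $\tau/\pp=\pp^2$. Its cap allows at most $\pp^2/2$.

Let $z\Rightarrow z'$ be an implication and let the ruler of $z'$ be closed. Then
\begin{align*}
d(\Foot(z),\Head(z))
&=d(\Foot(z),\Foot(z'))+d(\Foot(z'),\Head(z'))\\
&\qquad+d(\Head(z'),\Head(z))\\
&<\pp D/2+1+\pp D/2.
\end{align*}
An open ruler would give more than $\pp D+1$, so the ruler of $z$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hard}]
By Lemmas~\ref{lem_shape} and~\ref{lem_complete}, $G$ has the required shape and throughput. If the system has a strict solution, Lemmas~\ref{lem_complete} and~\ref{lem_realize} give the required execution of rate $r$. As $R_c(G)\le\theta(G)$, we get $R_c(G)=r$. If the system has no loose solution, Lemmas~\ref{lem_average} and~\ref{lem_sound} give $R_c(G)\le s_{j+1}$, and Theorem~\ref{thm_upper} gives equality. Lemma~\ref{lem_selection} completes the proof.
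\end{proof}

\subsection{Consequences}

\begin{cor}[Approximation threshold]
\label{cor_threshold}
On live and strongly connected MGs, an extension whose best rate with $c$-stages is at least $\frac{c+1}{c+2}R_c(G)$ can be found in polynomial time, its latencies being written in binary. Unless $\mathrm P=\mathrm{NP}$, this is impossible with any constant $\lambda>\frac{c+1}{c+2}$ in place of $\frac{c+1}{c+2}$.
\end{cor}
\begin{proof}
The first claim follows from Theorem~\ref{thm_upper} and $R_c(G)\le\theta(G)$. For the second, choose a rational $r\in(s_1,1)$ with $\lambda r>s_1$. On the MGs of Theorem~\ref{thm_hard} with $j=0$, an algorithm of factor $\lambda$ returns an extension of rate above $s_1$ exactly in the first case. This can be recognized in polynomial time. Indeed, by the proofs of Lemmas~\ref{lem_average} and~\ref{lem_realize}, the best rate for given latencies $\ell(e)$ is the maximum of $\rho\le1$ subject to $\ell(e)\rho\le m(e)\le\ell(e)b(\rho)$ for all $e$. This is a linear program in $\rho$ and $x$.
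\end{proof}

\begin{cor}[Dichotomy]
\label{cor_dichotomy}
Fix rationals $0<r'\le r\le1$. On live and strongly connected MGs, distinguishing $R_c(G)\ge r$ from $R_c(G)<r'$ takes polynomial time if $[r',r]$ contains a free rate, and is NP-hard otherwise.
\end{cor}
\begin{proof}
For a free rate $s$, Lemma~\ref{lem_average} and Theorem~\ref{thm_upper} show that $R_c(G)\ge s$ if and only if $\theta(G)\ge s$. This is tested by searching for a negative cycle. If $[r',r]$ has no free rate, it lies inside some $(s_{j+1},s_j)$ and Theorem~\ref{thm_hard} applies.
\end{proof}

\subsection{Extension to MGs with some large places}
A designer may accept large buffers on a few wires. Call a place of $G$ \emph{exempt} if the places that replace it in the extension are not required to be $c$-stages.

\begin{cor}[Exempt places]
For each fixed $0<\eta<1$, Theorem~\ref{thm_hard} remains true with the following stronger second case: no rate above $s_{j+1}$ can be reached, whichever set of at most $|P|^{1-\eta}$ places is made exempt.
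\end{cor}
\begin{proof}
Let the MG of the reduction have $n$ places. Take $q=(n+2)^{\lceil1/\eta\rceil}$ copies, and join the roots of consecutive copies by a test in each direction. The degree bound still holds. So does Lemma~\ref{lem_complete}, since its potentials vanish at the root. We have $|P|\le q(n+2)$ and $n+2\le q^\eta$, hence $|P|^{1-\eta}<q$. Some copy therefore has no exempt place. An execution of rate $\rho>s_{j+1}$ gives, by Lemma~\ref{lem_average}, a potential that is $\rho$-admissible on this copy. Lemma~\ref{lem_sound} turns it into a loose solution.
\end{proof}

\section{Results and discussion}
\label{sec_discussion}
For live and strongly connected MGs, the bound of two on place sizes in \cite{MdS} can be lowered to one, for all MGs of a given throughput and with no loss of rate, exactly when that throughput is free. At the other throughputs, one can slow down to the next free rate, insert latencies and use balanced words. No other insertion or execution improves on this method in the worst case. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm always improves on it even when the full rate is known to be reachable.

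The results also quantify the comparison between static scheduling and LID. When latency insertion is the only permitted repair, plain registers guarantee $2/3$ of the throughput and relay stations guarantee $3/4$. In both cases the worst ratios occur just below throughput one, although nothing is lost at throughput one itself.

The number of inserted places is not minimized here, and the balanced executions that we construct need not be ASAP. The constants of the reduction are large and depend on $r$, so Theorem~\ref{thm_hard} does not predict the behaviour of exact solvers on small designs. The loss of rate, on the other hand, already appears with five places. We leave open whether the same approximation thresholds hold for planar MGs, or for MGs with at most three arcs per transition.

\end{document}
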